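# A Direct Proof that Conditioning on Binary Relations is #P-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A compiled knowledge base is most useful when it can absorb new observations without being compiled again. Van den Broeck and Davis (2012) found a limit to this in first-order logic: for a fixed theory of three clauses, conditioning on binary relations and then counting models is #P-hard. Their proof relies on the hardness of #2SAT, which has to be established separately. This paper gives a direct proof from #SAT. We supply the occurrences of literals in an arbitrary CNF as evidence, and observe that every clause an assignment falsifies doubles that assignment's contribution to the model count. Once the clauses are repeated, the number of satisfying assignments can be read off the last bits of the count. The proof needs no permanent, interpolation, negative weights or inclusion-exclusion. It yields the original theorem for the original theory, together with its consequences for first-order circuits and lifted probabilistic inference.

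## 1 Introduction

Knowledge compilation translates a logical theory into a circuit on which otherwise hard queries, such as model counting, become easy. The effort pays off when one circuit serves many queries. Conditioning makes this possible by inserting observed truth values into a circuit that has already been built. It takes polynomial time in the standard propositional circuit languages (Darwiche and Marquis 2002).

First-order circuits (Van den Broeck et al. 2011) owe their compactness to treating many objects alike, and observations can tell those objects apart. Van den Broeck and Davis (2012) showed that observations on propositions and unary relations can still be handled efficiently. Their main theorem, which is our subject, says that binary relations are different. No system able to represent a certain small theory supports both conditioning and model counting in polynomial time, unless every #P function is computable in polynomial time. Later algorithms therefore restrict binary evidence, for instance to bounded Boolean rank (Van den Broeck and Darwiche 2013) or bounded treewidth (Kůla et al. 2025).

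The original proof encodes a 2-CNF as evidence and cites the #P-hardness of #2SAT (Valiant 1979). The difficulty lies in that citation, whose classical proof passes through the permanent. Much shorter reductions to #2SAT are now known (Laakkonen, Meichanetzidis, and van de Wetering 2023; Bannach et al. 2026). They have two stages: negative weights first cancel the unwanted assignments, and a further construction then eliminates the negative weights.

This paper shows that the cancellation is unnecessary, and with it the second stage. We condition directly on an arbitrary CNF, with one object for each variable and each clause. A single counting identity then proves the theorem. The only hardness result we use is the #P-completeness of #SAT. Section 5 compares the proof with its predecessors and identifies the ideas it shares with them.

## 2 Propositional Conditioning and Counting

A *term* is a consistent conjunction of literals. *Conditioning* a theory $\Sigma$ on a term $e$ substitutes the truth values given by $e$ for the atoms it mentions. We write $\Sigma|e$ for the result. Its *model count* $\mathrm{MC}(\Sigma|e)$ is the number of satisfying assignments to the atoms that $e$ does not mention. (Keeping the observed atoms as free variables would only multiply the count by a known power of two.)

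We regard a formula in conjunctive normal form (CNF) as a list of clauses, in which repetitions are allowed. The problem #SAT asks for $\mathrm{MC}(F)$, given a CNF $F$. It is #P-complete, by the counting form of the Cook–Levin theorem (see Arora and Barak 2009, Chapter 17). Throughout, hardness refers to polynomial-time Turing reductions.

**Example 1.** Consider the CNF

$$(v_1 \vee v_2 \vee \neg v_3) \wedge (\neg v_1 \vee v_3).$$

One assignment falsifies the first clause, and two others falsify the second. The remaining five are models.

## 3 First-Order Conditioning

This section fixes the first-order setting, proves the main theorem, and derives its consequences for circuits.

### 3.1 First-Order Theories

A universally quantified, function-free theory over a finite domain $D$ stands for the conjunction of its ground instances. Conditioning and counting apply to its ground atoms as in Section 2. The hardness theorem concerns the following theory $\Phi$, which is Theory 7 of Van den Broeck and Davis (2012):

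$$
\begin{aligned}
&\mathrm{p}(X) \vee \mathrm{p}(Y) \vee \neg\,\mathrm{c}_1(X,Y)\\
&\mathrm{p}(X) \vee \neg\,\mathrm{p}(Y) \vee \neg\,\mathrm{c}_2(X,Y)\\
&\neg\,\mathrm{p}(X) \vee \neg\,\mathrm{p}(Y) \vee \neg\,\mathrm{c}_3(X,Y).
\end{aligned}
\tag{1}
$$

A formal system *represents* $\Phi$ if a representation of $\Phi$ over $D$ can be written down in time polynomial in $|D|$. In a first-order language, this is one fixed formula or circuit together with the list of constants in $D$.

### 3.2 Conditioning on Binary Relations

**A CNF as Evidence.** Let $F$ be a CNF with variables $v_1,\dots,v_n$ and clauses $C_1,\dots,C_m$ of any length. Take the domain

$$D_F=\{v_1,\dots,v_n,\;k_1,\dots,k_m\},$$

where the constant $k_j$ stands for the $j$th clause. The term $e_F$ records where each literal occurs:

- $\mathrm{c}_1(k_j,v_i)$ is true if the literal $\neg v_i$ is in $C_j$;
- $\mathrm{c}_2(k_j,v_i)$ is true if the literal $v_i$ is in $C_j$;
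- every other ground atom of $\mathrm{c}_1$, $\mathrm{c}_2$ and $\mathrm{c}_3$ is false.

This term consists of $3(n+m)^2$ binary literals and leaves exactly the $\mathrm{p}$-atoms unobserved.

**Lemma 1.** *For an assignment $\alpha$ to $v_1,\dots,v_n$, let $f(\alpha)$ be the number of indices $j$ for which $\alpha$ falsifies $C_j$. Then*

$$\mathrm{MC}(\Phi|e_F)=\sum_{\alpha}2^{f(\alpha)}. \tag{2}$$

*Proof.* Ground clauses whose $\mathrm{c}$-atom is false are satisfied and disappear. The remaining ones are

$$
\begin{aligned}
\neg\,\mathrm{p}(v_i)&\Rightarrow \mathrm{p}(k_j) &&\text{for each literal } \neg v_i \text{ in } C_j,\\
\mathrm{p}(v_i)&\Rightarrow \mathrm{p}(k_j) &&\text{for each literal } v_i \text{ in } C_j.
\end{aligned}
$$

Fix $\mathrm{p}(v_i)=\alpha(v_i)$ for all $i$. If $\alpha$ satisfies $C_j$, some implication forces $\mathrm{p}(k_j)$ to be true. Otherwise, all implications into $\mathrm{p}(k_j)$ have false premises, and $\mathrm{p}(k_j)$ is free. Hence $\alpha$ extends to exactly $2^{f(\alpha)}$ models. □

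**Example 2.** For the CNF of Example 1, the atoms that $e_F$ makes true are

$$\mathrm{c}_2(k_1,v_1),\quad \mathrm{c}_2(k_1,v_2),\quad \mathrm{c}_1(k_1,v_3),\quad \mathrm{c}_1(k_2,v_1),\quad \mathrm{c}_2(k_2,v_3).$$

The conditioned theory has $5+3\cdot 2=11$ models. If each clause is listed four times, it has $5+3\cdot 16=53$ models, and $53 \bmod 16=5$ is the model count of the CNF.

The main theorem (Van den Broeck and Davis 2012, Theorem 4) follows in the same way.

**Theorem 2.** *In every formal system that represents $\Phi$, #SAT reduces in polynomial time to one conditioning on binary literals followed by one model count.*

*Proof.* Given a CNF $F$ with $n$ variables, let $G$ list each clause of $F$ exactly $n+1$ times. The term $e_G$ can be written down in polynomial time. Apply Lemma 1 to $G$. A model of $F$ contributes $1$ to the sum. Any other assignment falsifies at least $n+1$ clauses of $G$, so it contributes a multiple of $2^{n+1}$. Since $0\le\mathrm{MC}(F)<2^{n+1}$,

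$$\mathrm{MC}(F)=\mathrm{MC}(\Phi|e_G) \bmod 2^{n+1}. \tag{3}$$

□

Thus either conditioning on literals of arity at least two or model counting is #P-hard. As in the original proof, this means that the two operations together are #P-hard, so that if one takes polynomial time, the other is #P-hard by itself.

### 3.3 Consequences for Circuit Languages

When counting is the tractable operation, we obtain Theorem 5 of Van den Broeck and Davis (2012).

**Corollary 3.** *If a circuit language represents $\Phi$ and has polynomial-time model counting, then conditioning its circuits on literals of arity at least two is #P-hard.*

*Proof.* Apart from the single conditioning on binary literals, every step of the reduction in Theorem 2 now takes polynomial time. □

**First-Order d-DNNF.** The motivating language is first-order deterministic decomposable negation normal form (FO d-DNNF). Its set conjunctions range over elements of a domain, and their operands share no ground atoms. Its set disjunctions range over subsets of a domain, and their operands are mutually exclusive. Models of these circuits can be counted in time polynomial in the circuit and domain sizes (Van den Broeck et al. 2011). The degree depends on the nesting depth of the set nodes, so polynomial-time counting for this language, here as in the original argument, presupposes a bound on that depth.

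To apply Corollary 3, we need a circuit for $\Phi$. The original paper obtains one from a completeness theorem for two-variable theories (Van den Broeck 2011). It can also be written out. With $\bar S=D\setminus S$, take

$$
\begin{aligned}
\bigvee_{S\subseteq D}\Big[\;&\bigwedge_{x\in S}\mathrm{p}(x)\;\wedge\;\bigwedge_{x\in \bar S}\neg\,\mathrm{p}(x)\;\wedge\;\bigwedge_{x\in\bar S}\bigwedge_{y\in\bar S}\neg\,\mathrm{c}_1(x,y)\\
&\wedge\;\bigwedge_{x\in\bar S}\bigwedge_{y\in S}\neg\,\mathrm{c}_2(x,y)\;\wedge\;\bigwedge_{x\in S}\bigwedge_{y\in S}\neg\,\mathrm{c}_3(x,y)\Big].
\end{aligned}
\tag{4}
$$

The first two conjuncts say that $\mathrm{p}$ holds exactly on $S$. Given this, the other three are equivalent to the three clauses of $\Phi$. No ground atom occurs twice within a bracket, and the brackets for different sets $S$ disagree on some $\mathrm{p}$-atom. Formula 4 is therefore a FO d-DNNF for $\Phi$, and conditioning on binary relations is #P-hard in this language.

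## 4 Binary Evidence in Lifted Probabilistic Inference

Lifted inference computes probabilities in first-order models, such as Markov logic networks and parfactor graphs. Van den Broeck and Davis (2012, Theorem 7) extend their lower bound to every exact algorithm for this task, whether or not it uses circuits. Their conversion of a probability into a count applies unchanged to our evidence. Let $\mathrm{q}$ be a new proposition.

**Theorem 4.** *Exact computation of conditional probabilities is #P-hard in every probabilistic language that can express the uniform distribution on the models of $\neg\,\mathrm{q}\vee\Phi$.*

*Proof.* Given a CNF $F$, form $G$ as in Theorem 2, and put $N=|D_G|$ and $M=\mathrm{MC}(\Phi|e_G)$. The evidence $e_G$ leaves only $\mathrm{q}$ and the $N$ atoms of $\mathrm{p}$ unobserved. Among the models of $\neg\,\mathrm{q}\vee\Phi$ that agree with $e_G$, there are $2^N$ with $\mathrm{q}$ false and $M$ with $\mathrm{q}$ true. So the evidence has positive probability, and

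$$r=\mathrm{P}(\mathrm{q}\mid e_G)=\frac{M}{M+2^N}<1.$$

From the rational number $r$ we compute $M=2^N r/(1-r)$, and Equation 3 gives $\mathrm{MC}(F)$. □

## 5 Comparison with Earlier Proofs

Any hardness proof for #2SAT gives a proof of the main theorem when it is followed by the 2-CNF encoding of Van den Broeck and Davis (2012). Table 1 compares these routes from their common starting point, #SAT.

| Proof | Intermediate problems | Main devices |
|---|---|---|
| Valiant (1979) | Integer permanent, perfect matchings, all matchings | Graph gadgets, removal of weights, interpolation |
| Bannach et al. (2026) | #2SAT with weights $\pm1$ | Inclusion-exclusion, parity constraints, a symmetry argument for the difference of two counts |
| Laakkonen et al. (2023) | #2SAT with weights $\pm1$ | A signed clause identity, a gadget simulating $-1$, a remainder |
| This paper | None | Repeated clauses, a remainder |

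Table 1: Routes from #SAT to the hardness of conditioning

**The Closest Proof.** The simplest earlier route we know is that of Laakkonen, Meichanetzidis, and van de Wetering (2023, Lemmas 2 and 3 and Theorem 2), which is written in the ZH-calculus. In propositional terms, it gives each clause a new variable of weight $-1$ that may be true only if the clause is falsified. A falsified clause then contributes the factor $1-1=0$. A second layer of variables, attached to each clause variable, replaces the weight $-1$ by $2^n$. The two weights agree modulo $2^n+1$.

Our atom $\mathrm{p}(k_j)$ is their clause variable, negated and stripped of its weight. The simplification comes from noticing that the unweighted factor $1+1=2$ already suffices, because repeating a clause raises that factor to any desired power without changing the models of the input. This removes the weighted problem, the second layer of variables, and the simulation of one weight by another. Since $\Phi|e_G$ is a 2-CNF, our argument also reproves the hardness of #2SAT.

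**Other Related Ideas.** Laakkonen et al. (2023, Theorem 3) use the modulus $2^{n+1}$ in a different reduction, which removes negations from a CNF. For formulas without negation, Lemma 1 taken modulo 2 is the parity relation between hitting sets and bipartite independent sets used by Cygan et al. (2016). Arranging for unwanted solutions to occur an even number of times is also the method of Faben (2008) and Dell et al. (2014). Replicating part of an instance to magnify a count is a standard technique (e.g., Jerrum, Valiant, and Vazirani 1986).

**Cost.** Repetition enlarges the CNF by a factor of $n+1$, which is harmless for #P-hardness. The more elaborate reductions of Bannach et al. (2025; 2026) achieve linear size, which matters for fine-grained lower bounds. The first of those papers also shows how to merge its two counting calls into one.

## 6 Conclusions

The hardness of conditioning on binary relations follows from one observation. When a CNF is given to $\Phi$ as evidence, each satisfied clause fixes an atom and each falsified clause leaves one free. Repeating the clauses and taking a remainder turns this into a reduction from #SAT. The lower bounds of Van den Broeck and Davis for binary evidence, in formal systems, circuit languages and exact lifted inference, thus need no hardness result beyond the Cook–Levin theorem.
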